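# Muon Can Diverge on Smooth Convex Functions, Even with Vanishing Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon can stall on nonsmooth convex functions, and smoothness has been proposed as the structure that accounts for its success. We ask whether smoothness and convexity together make Muon converge.

They do not. For every momentum parameter and every nonincreasing schedule $\lambda_t\gtrsim \log t/\sqrt t$, we construct a convex, Lipschitz, smooth function of a $4\times7$ matrix that has a minimizer and on which the loss of Muon tends to infinity. The gradients are exact, the divergence holds on an open set of initializations, and the averaged iterates diverge too. The construction extends to Nesterov momentum and to Newton–Schulz orthogonalization. The threshold is sharp up to the logarithm: every nonsummable schedule with $\lambda_t=O(1/\sqrt t)$ converges, with no boundedness assumption on the iterates. In particular, stepsizes $t^{-a}$ work on all smooth convex functions exactly when $\frac12\le a\le1$.

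## 1 Introduction

Muon [JJB+24] updates a weight matrix along the orthogonalized momentum of its gradients. Parshakova, Khaled, Crawshaw, Garrigos and Gower [PKC+26] showed that it can stall at a kink of a convex Lipschitz function. They concluded that its success depends on some further structure, and suggested smooth convex functions as a natural replacement model. Lai, Lin and Zhang [LLZ26] then extended the almost-everywhere counterexample to every fixed momentum. Both constructions rest on the kink.

The smooth convex case is less settled than this suggests. The function-value guarantees of [SHH+25] assume that the iterates stay within a fixed distance of a minimizer. Those of [Kov25] use a bounded domain or weight decay. The convergence theorem for increasing momentum in [LLZ26] also assumes bounded iterates. Gradient descent needs no such assumption: on a smooth convex function with a minimizer, it converges under every vanishing nonsummable schedule. One might therefore expect the assumption to be a convenience of the proofs.

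We show that it excludes a real failure, and one more severe than stalling. Muon can climb a smooth convex function forever while its steps and its gradients both tend to zero.

### 1.1 Contributions

**Divergence under smoothness.** Counterexample 3.2 gives one function, in a fixed dimension, on which $f(W_t)\to\infty$. It covers every $\beta\in[0,1)$ and every nonincreasing $\lambda_t\gtrsim\log t/\sqrt t$, however irregular. For $\lambda_t\asymp t^{-a}$ with $0<a<\frac12$, the loss grows at least like $t^{1-2a}/\log^2t$, and this exponent is the largest possible.

**Variants of Muon.** The failure persists with Nesterov momentum, with the standard Newton–Schulz polynomial (Counterexample 3.3), and with momentum schedules tending to one (Counterexample 3.4).

**The stepsize threshold.** Theorem 4.1 proves convergence for nonsummable $\lambda_t=O(1/\sqrt t)$. This determines the polynomial schedules for which Muon converges (Corollary 4.2).

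Appendix A discusses earlier work and the ideas we borrow.

## 2 Muon on smooth convex functions

We use the trace inner product and the Frobenius norm $\|\cdot\|$. Let $\mathcal F$ be the class of convex functions that have a Lipschitz gradient and attain their minimum. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C>0$ are independent of iteration indices. Stepsizes are positive, and
$$S_t=\sum_{s<t}\lambda_s,\qquad \bar W_t=\frac1{t+1}\sum_{s\le t}W_s .$$

### 2.1 Momentum

Fix $0\le\alpha\le\beta<1$. With $G_t=\nabla f(W_t)$ and $M_{-1}=0$, we study
$$M_t=\beta M_{t-1}+G_t,\qquad N_t=G_t+\alpha M_{t-1},\qquad W_{t+1}=W_t-\lambda_t\Phi(N_t).\tag{Muon}$$
Polyak momentum is $\alpha=\beta$, and Nesterov momentum is $\alpha=\beta^2/(1+\beta)$. Equivalently,
$$N_t=\sum_{j\le t}\pi_jG_{t-j},\qquad \pi_0=1,\qquad \pi_j=\alpha\beta^{j-1}\le\beta^j\quad(j\ge1).$$

### 2.2 Exact and approximate orthogonalization

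For a reduced SVD $N=\sum_i\sigma_iu_iv_i^\top$, set
$$\Phi(N)=\sum_i\varphi(\sigma_i/\|N\|)\,u_iv_i^\top,\qquad\Phi(0)=0 .$$

**Definition 2.1.** A function $\varphi\in C^2[0,1]$ is *admissible* if it is positive on $(0,1]$ and, at $\sigma=1/\sqrt3$,
$$\chi:=\sigma\varphi'(\sigma)/\varphi(\sigma)\in[0,1).$$

The choice $\varphi\equiv1$ is the exact polar factor. Any positive number of classical Newton–Schulz steps $x\mapsto(3x-x^3)/2$ is also admissible. So are five steps of $3.4445x-4.7750x^3+2.0315x^5$, the choice of [JJB+24]. This polynomial is positive on $(0,\infty)$, and the chain rule gives
$$\chi\approx(-0.097)(4.968)(-1.591)(-1.091)(-0.524)\approx0.44 .$$

The map $\Phi$ is invariant under positive scaling. Hence $\alpha=\beta$ and $\varphi\equiv1$ give exactly the algorithm of [PKC+26]. Rescaling $f$ does not change the iterates either, so every function below can be taken $1$-Lipschitz with a $1$-Lipschitz gradient.

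## 3 Counterexamples for Muon on smooth convex problems

The proofs are in Appendix B. We begin with an elementary example that shows how Muon can move uphill.

**Counterexample 3.1 (Constant stepsize).** *Let $m,n\ge3$, $\varphi\equiv1$, $\alpha=\beta\in[0,1)$ and $\lambda_t\equiv\lambda>0$. There are a Lipschitz $f\in\mathcal F$ on $\mathbb R^{m\times n}$ with bounded sublevel sets, and a nonempty open set of initializations, for which*
$$f(W_t)=\tfrac14(1-\beta)\lambda t+O(1).$$

Three diagonal entries take turns. At each step one moves down and two move up, so their mean rises against a small slope.

This example does not survive vanishing stepsizes. Once the steps are small enough, a fixed slope wins and Muon descends. Indeed, by Theorem 4.1, no example with bounded sublevel sets exists for vanishing nonsummable stepsizes. Our main result therefore needs a different construction.

**Counterexample 3.2 (Vanishing stepsizes).** *Let $m\ge4$, $n\ge7$, $\varphi\equiv1$ and $0\le\alpha\le\beta<1$. Let $\lambda_t$ be nonincreasing with $\lambda_t\gtrsim\log t/\sqrt t$. There are a Lipschitz $f\in\mathcal F$ on $\mathbb R^{m\times n}$ and a nonempty open set of initializations for which, for all large $t$,*
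$$\min\{f(W_t),f(\bar W_t)\}-\inf f\;\gtrsim\;(\log t)^{1/4}.$$
*If $\lambda_t\gtrsim t^{-a}$ for some $a\in(0,\frac12)$, then $f$ can be chosen so that the right side is $t^{1-2a}/\log^2t$.*

The idea is as follows. There is an oscillation of period three with no net displacement. Because $\Phi$ is nonlinear, deforming this oscillation produces any small net velocity in a certain plane, independently of the mean gradient in that plane. We use this freedom to steer the iterates along an unbounded concave curve. The loss increases along the curve while its gradient decays, and the bending of the curve keeps this compatible with convexity. Finally, we prescribe the Hessian near each iterate so that the trajectory attracts its neighbors.

The momentum in the oscillating block has condition number close to one. The mechanism therefore does not rely on the amplification of tiny singular values, and it applies to approximate orthogonalization.

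**Counterexample 3.3 (Newton–Schulz).** *Let $\varphi$ be admissible and $0<\alpha\le\beta<1$. The conclusions of Counterexample 3.2 hold for a function of two layers, of sizes $3\times6$ and $1\times1$, each updated by (Muon).*

The scalar layer serves only to start the oscillation from zero momentum.

Scheduled momentum was raised as a possible remedy in [PKC+26, Appendix D]. It does not remove the problem in general.

**Counterexample 3.4 (Momentum tending to one).** *Let $m\ge4$, $n\ge7$, $\lambda_t=\lambda_0(t+1)^{-a}$ and $\beta_t=1-(t+1)^{-a'}$, where $a,a'>0$ and $2a+a'<1$. Consider*
$$M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad W_{t+1}=W_t-\lambda_t\operatorname{polar}(M_t).$$
*There are a Lipschitz $f\in\mathcal F$ and an initialization for which $f(W_t)\to\infty$.*

For $a=a'<\frac13$ this is the coupled schedule of [LLZ26, Theorem 3.2]. The boundedness hypothesis of that theorem therefore cannot be dropped, even for smooth convex functions.

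## 4 Stepsizes that make Muon converge

The following result, proved in Appendix C, assumes nothing about the trajectory.

**Theorem 4.1 (Convergence without bounded iterates).** *Let $f\in\mathcal F$, let $\varphi$ be admissible and $0\le\alpha\le\beta<1$. Suppose that $\sum_t\lambda_t=\infty$. Then $f(W_t)\to\inf f$ from every initialization in each of these cases:*

1. *$\lambda_t=O(1/\sqrt t)$;*
2. *$\lambda_t\to0$ and the set of minimizers is bounded.*

*Moreover, if $\lambda_t=O(t^{-a})$ with $0\le a<\frac12$, then $f(W_t)-\inf f=O(t^{1-2a})$.*

The schedule $1/\sqrt t$ is critical. There the descent inequality only shows that the loss is bounded, and convergence comes from the geometry of the recession directions of $f$.

**Corollary 4.2 (Polynomial schedules).** *Let $m\ge4$, $n\ge7$, $\varphi\equiv1$ and $\lambda_t=\lambda_0(t+1)^{-a}$ with $a\ge0$. For any $\lambda_0>0$ and $0\le\alpha\le\beta<1$, Muon satisfies $f(W_t)\to\inf f$ for every $f\in\mathcal F$ and every initialization if and only if*
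$$\tfrac12\le a\le1 .$$

For gradient descent, the whole range $0<a\le1$ is safe.

## 5 Conclusions and future directions

Smoothness does not by itself stabilize Muon. The method needs an additional restriction that gradient descent does not, such as fast enough stepsize decay or control of the iterates. This supports the role that [Kov25] assigns to weight decay. It would be useful to know which structured losses with unbounded solution sets, such as those of overparameterized models, rule out the drift found here.

## 6 Limitations

We do not decide the schedules between $1/\sqrt t$ and $\log t/\sqrt t$, and we have not minimized the matrix size. The functions depend on the hyperparameters and are specially constructed, so we make no claim about typical training runs. The open sets of initializations may be small, and Counterexample 3.4 is proved for a single initialization. We assume exact arithmetic, no weight decay, and no additive constant in the normalization of $N_t$. The regularized variant of Muon, whose step is multiplied by the nuclear norm of the momentum, is not covered.

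# Supplementary Material

## A Prior work

**Nonsmooth counterexamples.** The examples of [PKC+26, LLZ26] descend from the sign-descent example of [KRSJ19]. They keep one linear functional of the iterates constant. We use the diagonal reduction of [PKC+26] in Counterexample 3.1, and a block version of it elsewhere.

**Other failures.** With a fixed step, Muon can cycle near the minimizer of a quadratic [GMB26]. It can also fail when the loss changes between steps, either online [HM26] or under shuffling [HPJ26]. Sign-compressed modifications of Muon can diverge [SK26]. A single non-Euclidean step can increase the distance to the solution [RQ26]. We know of no earlier example in which Muon itself, with exact gradients and vanishing stepsizes, drives a fixed smooth convex loss to infinity.

**Techniques.** Gradient sequences of period three appear in the Adam counterexample of [RKK18], and cycles on roots of unity in the heavy-ball analysis of [GTD23]. Building a counterexample by convex interpolation follows [THG17, BP22]. The descent inequality in Appendix C is the standard one for normalized momentum [CM20]. Bounding distance by accumulated step length is familiar from greedy approximation [DT96].

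## B Proofs in Section 3

### B.1 Proof of Counterexample 3.1

Let $x\in\mathbb R^3$ collect the first three diagonal entries of $W$, indexed modulo $3$, and let $W'$ collect all other entries. Write $e_j$ for the standard basis and $\mathbf 1=(1,1,1)$. Put
$$g^0=(2,-1,-1),\quad g^1=(-1-2\beta,\,2+\beta,\,\beta-1),\quad g^2=(2\beta-1,\,-1-\beta,\,2-\beta),$$
$$h(W)=\max\Big\{\max_j\big\langle g^j+\tfrac{1-\beta}4\mathbf 1,x\big\rangle,\ -\langle\mathbf 1,x\rangle,\ \|W'\|-1\Big\}.$$
The vectors $g^j$ span $\mathbf 1^\perp$ and sum to zero, so $h$ has bounded sublevel sets.

Consider the points with $W'=0$ and
$$x_t=\tfrac{2\lambda}3(e_t-e_{t-1})+\tfrac{\lambda t}3\mathbf 1 .$$
They satisfy $x_{t+1}=x_t-\lambda(2e_t-\mathbf 1)$. The product $\langle g^j,e_t-e_{t-1}\rangle$ is at least $3$ if $j\equiv t$, and at most $0$ otherwise. So the piece $j\equiv t$ is active at $x_t$ with margin $2\lambda$.

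Let $f$ be a Moreau envelope of $h$ with a small enough parameter. Then $f$ is Lipschitz, lies in $\mathcal F$, and satisfies $f=h+O(1)$. On a ball of fixed radius around the $t$-th point, its gradient is the diagonal matrix with entries $g^t+\frac{1-\beta}4\mathbf 1$.

Let $v_j=3e_j-\mathbf 1$ and $\theta_k=(1-\beta^{3k})/(1+\beta+\beta^2)$. For these gradients, induction shows that the momentum is $\frac14(1-\beta^{t+1})\mathbf 1$ plus
$$\theta_kv_2\ \ (t=3k-1),\qquad v_0+\beta\theta_kv_2\ \ (t=3k),\qquad v_1+\beta^2\theta_kv_2\ \ (t=3k+1).$$
Since $\beta\theta_k\le\frac13$ and $1+\beta+\beta^2<4$, its sign vector is $2e_t-\mathbf 1$ for every $t\ge0$. The polar factor of a diagonal matrix is its entrywise sign, so Muon follows $x_t$. A small change of initialization translates the whole trajectory. Finally, $h(x_t)=\frac14(1-\beta)\lambda t+O(1)$. ∎

### B.2 A cycle that can be steered

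Sections B.2–B.6 prove Counterexamples 3.2 and 3.3 together.

Identify $x=(x^0,x^1,x^2)\in\mathbb C^3$ with the $3\times6$ matrix whose three rows contain the pairs $(\operatorname{Re}x^k,\operatorname{Im}x^k)$ in disjoint columns. The inner product is the real one, and the norm is written $|\cdot|$. The rows are orthogonal, so
$$\Phi(x)^k=\varphi(|x^k|/|x|)\,x^k/|x^k| .$$
Our function will depend only on these six entries and on one scalar $b$. In Counterexample 3.3, $b$ is the second layer. In Counterexample 3.2, $b=W_{4,7}$. This gives the same updates, because the exact polar factor acts blockwise.

Rescaling $\varphi$ and $\lambda_t$ by reciprocal constants, we assume $\varphi(1/\sqrt3)=1/\sqrt3$.

Let $R$ be the cyclic shift $(Rx)^k=x^{k+1}$, which commutes with $\Phi$. Let $U$ be its fixed space, a real plane, and let $V=U^\perp$. Write $\Pi_U,\Pi_V$ for the orthogonal projections. On $V$ we have $I+R+R^2=0$. With $\omega=e^{2\pi i/3}$, put
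$$p=(1,\omega,\omega^2)/\sqrt3,\qquad\text{so that}\qquad Rp=\omega p,\quad\Phi(p)=p .$$

**Lemma B.1.** *Let $\Theta\ge1$ and let $\Lambda:V\to V$ be linear. Assume either that $\Lambda p$ is a positive multiple of $e^{i\vartheta}p$ with $0<\vartheta\le\pi/6$, or that $\Lambda=I$ and $\varphi$ is constant. Then there is a $C^1$ map $Y$, defined on an open neighborhood of $0$ in $U\times U$ and with values near $p$, such that*
$$\Pi_UY(v,\eta)=\eta,\qquad\Pi_U\Phi(Y(v,\eta))=-v .$$
*Its domain contains a pair $(v_\infty,\eta_\infty)$ of nonzero orthogonal vectors with the following properties. Set*
$$Y_\infty=Y(v_\infty,\eta_\infty),\quad P=\Pi_V\Phi(Y_\infty),\quad\Gamma=\Lambda\Pi_VY_\infty,\quad A_j=\langle\Gamma,R^jP\rangle .$$

1. *$A_0>A_1>A_2$. Since the three sum to zero, $A_0>0>A_2$.*
2. *$\sum_{j=0}^2\theta_j\langle D\Phi(R^jY_\infty)y,y\rangle>|y|^2$ for all $y\ne0$ and all $\theta_j\in[1,\Theta]$.*

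*Proof.* For real $r_k,\tau_k$, with $r_{\rm av}$ the mean of the $r_k$, differentiation gives
$$D\Phi(p)\big[(p^k(r_k+i\tau_k))_k\big]=\big(p^k(\chi(r_k-r_{\rm av})+i\tau_k)\big)_k .\tag{1}$$
The conjugate vector $\bar p$ lies in $V$. For $\zeta\in\mathbb C$, the direction $\zeta\bar p$ corresponds to $r_k+i\tau_k=\zeta\omega^k$. Hence
$$D\Phi(p)[\zeta\bar p]=\tfrac{1+\chi}2\,\zeta\bar p+\tfrac{\chi-1}2\,\bar\zeta\,(1,1,1)/\sqrt3 .$$
Because $\chi\ne1$, the $U$-component is an invertible real-linear function of $\zeta$. The implicit function theorem yields $Y(v,\eta)=p+\zeta(v,\eta)\bar p+\eta$ with $\zeta(0,0)=0$.

By (1) and $\chi\ge0$, the map $D\Phi(R^jp)$ is symmetric and dominates the projection onto the directions $i\omega^jp^k$. These three projections sum to $\frac32I$. So property 2 holds at all points near $p$.

At $p$, the number $A_j$ is a positive multiple of $\cos(2\pi j/3-\vartheta)$. If $\vartheta>0$, property 1 therefore holds near $p$.

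If $\Lambda=I$ and $\varphi$ is constant, only $A_1>A_2$ needs a further argument. For $x\in V$ near $p$, let $l_k=|x^k|$. Since $\sum_kx^k=0$,
$$\sqrt3\,\langle x,(R-R^2)\Phi(x)\rangle=\sum_k\frac{l_{k+1}^2-l_{k-1}^2}{l_k}=\frac{(l_0-l_1)(l_1-l_2)(l_0-l_2)(l_0+l_1+l_2)}{l_0l_1l_2}.$$
This is positive at $x=p+re^{-i\pi/6}\bar p$ for small $r>0$, because there $l_0>l_1>l_2$.

In both cases, take this $x$ with $r$ small and set $v_\infty=-\Pi_U\Phi(x)\neq0$. Then $x=Y(v_\infty,0)$ has both properties. They persist for a small enough nonzero $\eta_\infty\perp v_\infty$. ∎

We apply the lemma with $\Theta=2/(1-\beta)$ and
$$\Lambda=(I-\beta R^{-1})\big(I-(\beta-\alpha)R^{-1}\big)^{-1}.$$
If $\alpha=0$, then $\Lambda=I$. If $\alpha>0$, the angle condition holds because $\arg(1-s\bar\omega)$ increases strictly from $0$ to $\pi/6$ for $s\in[0,1]$. Define
$$\nu=|v_\infty|,\qquad e_\parallel=v_\infty/\nu,\qquad e_\perp=\eta_\infty/|\eta_\infty|,\qquad\mu=|\eta_\infty|\Big/\sum_j\pi_j .$$

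### B.3 The trajectory

We first choose the iterates and gradients, and afterwards find a function that produces them.

**Scales.** For the two assertions of Counterexample 3.2, take respectively
$$\kappa_t=\frac{\log(t+8)}{\sqrt{t+8}},\quad F(z)=(\log z)^{1/4};\qquad\qquad\kappa_t=(t+8)^{-a},\quad F(z)=\frac{z^{(1-2a)/(1-a)}}{\log^2z}.$$
The gradient will have size $\kappa_t$, and the loss will be close to $F(z_t)$, where $z_t=\nu S_t$. In both cases, for large $t$,
$$\kappa_t\lesssim\lambda_t\le\lambda_0,\qquad\kappa_t-\kappa_{t+1}\asymp\kappa_t/t,\qquad t\kappa_t\lesssim t\lambda_t\lesssim z_t\lesssim t.\tag{2}$$
So $F(z_t)$ is at least a constant times the claimed lower bound. For large $z$, the function $F$ is increasing, $F'\lesssim F/z$ and $|F''|\lesssim F/z^2$. There is also $a^*<1$ such that $F(r)/F(z)\le(r/z)^{a^*}$ for $r\ge z$.

By (2), $\kappa_tz_t\gtrsim\log^2z_t$ in the first case and $\kappa_tz_t\gtrsim z_t^{(1-2a)/(1-a)}$ in the second. Thus
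$$H_t:=\kappa_tz_t(\log z_t)^{-3/2}\qquad\text{satisfies}\qquad H_t/F(z_t)\to\infty.\tag{3}$$

**The curve.** Let $X(z)=z/\sqrt{\log z}$. For large $z$,
$$X'\asymp(\log z)^{-1/2},\qquad-X''\asymp z^{-1}(\log z)^{-3/2},\qquad X-zX'=\tfrac12z(\log z)^{-3/2}.$$
For large $t$, define the position, velocity and gradient in $U$ by
$$w_t=z_te_\parallel+X(z_t)e_\perp,\qquad v_t=\frac{w_{t+1}-w_t}{\lambda_t},$$
$$\gamma_t=\mu\kappa_t\big(e_\perp-X'(z_t)e_\parallel\big)+F'(z_t)e_\parallel.\tag{4}$$
By (3), $\langle\gamma_t,e_\parallel\rangle<0$ for large $t$. For the finitely many earlier $t$, set $\gamma_t=-e_\parallel$.

**Tame sequences.** Call a sequence *tame* if it converges and its increments are $o(1/t)$. We have $(z_{t+1}-z_t)/z_t\le1/t$, $zX''(z)\to0$ and $F(z_t)/(z_t\kappa_t)\to0$. Therefore $v_t$ and $\gamma_t/\kappa_t$ are tame, with limits $v_\infty$ and $\mu e_\perp$.

A $C^1$ function of a tame sequence is tame. Also, if $Z_t$ is tame and the linear maps $T_j$ decay geometrically in norm, then
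$$\sum_{j\le t}\frac{\kappa_{t-j}}{\kappa_t}\,T_jZ_{t-j}\quad\text{is tame, with limit}\quad\sum_jT_jZ_\infty.\tag{5}$$
Indeed, the terms with $j>t/2$ are exponentially small. For $j\le t/2$, the ratio $\kappa_{t-j}/\kappa_t$ is $1+O(j/t)$, and its increment in $t$ is $O(j/t^2)$.

**Iterates and gradients.** By (5), $\eta_t=\kappa_t^{-1}\sum_{j\le t}\pi_j\gamma_{t-j}$ is tame with limit $\eta_\infty$. Fix a large $t_1$. Put $Y_t=Y(v_t,\eta_t)$ for $t\ge t_1$, and $Y_t=\eta_t$ for $t<t_1$. For all $t\ge0$, define
$$N_t=\kappa_tR^tY_t,\qquad G_t=N_t-\alpha\sum_{j=1}^t(\beta-\alpha)^{j-1}N_{t-j},\qquad x_{t+1}=x_t-\lambda_t\Phi(N_t),$$
with $x_0$ chosen so that $x_{t_1}=w_{t_1}$.

The middle formula inverts the momentum recursion, because $M_t=N_t+(\beta-\alpha)M_{t-1}$. So the gradients $G_t$ produce exactly the momenta $N_t$, and $\Pi_UG_t=\gamma_t$. By Lemma B.1, $\Pi_Ux_t=w_t$ for $t\ge t_1$.

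Write $\xi_t=\Pi_Vx_t$, $g_t=\Pi_VG_t$ and $Q_t=\Pi_V\Phi(N_t)$. Then
$$\xi_{t+1}=\xi_t-\lambda_tQ_t,\qquad Q_t=R^tP_t,\qquad g_t=\kappa_tR^t\Gamma_t,$$
where $P_t$ and $\Gamma_t$ are tame with limits $P$ and $\Gamma$. In particular,
$$|Q_t+Q_{t+1}+Q_{t+2}|=o(1/t).\tag{6}$$
It follows that $|\xi_{t+3}-\xi_t|\lesssim\lambda_t-\lambda_{t+2}+1/t$. Hence $|\xi_t|\lesssim\log t$ and $x_t/z_t\to e_\parallel$.

### B.4 The trajectory is compatible with smooth convexity

Congruences are modulo $3$. For $u\ge s$, let $\hat g_s(u)=g_v$, where $v$ is the largest index with $v\le u$ and $v\equiv s$. For $u<s$, let $\hat g_s(u)=g_s$. Define the function values
$$\psi_s=\sum_{u\ge s}\lambda_u\langle\hat g_s(u),Q_u\rangle,\qquad f_s=F(z_s)+\psi_s .$$
The terms of this series tend to zero. By (6), the block of three terms starting at $u\equiv s$ is $O(\kappa_u(\lambda_u-\lambda_{u+2})+\kappa_u/u)$. So the series converges and $\psi_s\to0$.

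Put $\rho(s,t)=|z_s-z_t|/z_t$ and $\delta(s,t)=\min\{\rho,\sqrt\rho\}$.

**Lemma B.2.** *For all sufficiently large $s\ne t$,*
$$f_s-f_t-\langle G_t,x_s-x_t\rangle\;\ge\;c\,|G_s-G_t|^2+\delta(s,t)^2 .$$

*Proof.* The left side is $B^U+B^V$, where
$$B^U=F(z_s)-F(z_t)-\langle\gamma_t,w_s-w_t\rangle,\qquad B^V=\psi_s-\psi_t-\langle g_t,\xi_s-\xi_t\rangle .$$
Let
$$d(s,t)=|\kappa_s-\kappa_t|+\mathbb 1_{s\not\equiv t}\,\kappa_{\max(s,t)} .$$
Since $\kappa_t^{-1}R^{-t}G_t$ is tame, (2) gives $|G_s-G_t|\lesssim d(s,t)$. We abbreviate $d=d(s,t)$ and $\delta=\delta(s,t)$.

*Step 1: the curve.* By (4),
$$B^U=\mu\kappa_t\big[X(z_t)+X'(z_t)(z_s-z_t)-X(z_s)\big]+\big[F(z_s)-F(z_t)-F'(z_t)(z_s-z_t)\big].$$
The first term is $\gtrsim H_t\delta^2$. This follows from Taylor's formula when $\rho\le\frac12$, and then from concavity of $X$ when $\rho>\frac12$. The second term is at least $-CF(z_t)\delta^2$. This follows from Taylor's formula when $\rho\le\frac12$, and from $F\ge0$ and $F'\lesssim F/z$ otherwise. By (3),
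$$B^U\gtrsim H_t\delta^2.\tag{7}$$

*Step 2: one block of the oscillation.* For a small constant $c_1>0$, call $y\in V$ *good at $u$* if
$$\langle y,R^uP\rangle\ge c_1|y|\qquad\text{and}\qquad\langle y,R^uP+R^{u+1}P\rangle\ge c_1|y| .$$
Such vectors form a convex cone that depends only on $u$ modulo $3$.

For $y=R^u\Gamma-\theta R^v\Gamma$ with $\theta\in[0,1]$ and $v\not\equiv u$, the two inner products are $A_0-\theta A_{u-v}$ and $-A_2+\theta A_{u+2-v}$. By Lemma B.1, both are positive, uniformly in $\theta$. We choose $c_1$ so that all sufficiently small perturbations of these vectors are good. For large $u$ we obtain two facts.

- If $v\not\equiv u$ and $v\ge u-2$, then $g_u-g_v$ is good at $u$.
- The vector $g_u-g_{u+3}=(\kappa_u-\kappa_{u+3})(R^u\Gamma+o(1))$ is good at $u$ and has norm $\asymp\kappa_u/u$. By summation, $g_u-g_v$ is good at $u$ whenever $v\ge u$ and $v\equiv u$.

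If $y$ is good at $u$ and $l_0\ge l_1\ge l_2\ge0$, then summation by parts and (6) give
$$\sum_{j=0}^2l_j\langle y,Q_{u+j}\rangle\;\ge\;|y|\Big(\tfrac{c_1}2(l_0-l_2)-l_2\,o(1/u)\Big).\tag{8}$$

*Step 3: summing the blocks.* The definition of $\psi$ gives
$$B^V=\sum_{u\ge s}\lambda_u\langle\hat g_s(u)-\hat g_t(u),Q_u\rangle+\sum_{t\le u<s}\lambda_u\langle g_t-\hat g_t(u),Q_u\rangle,$$
where the second sum is empty if $s<t$.

Split the second sum into blocks starting at $u\equiv t$, padding the last block with zero weights. On each block the vector is $g_t-g_u$, which is good at $u$. By (8), the block is at least $-Cd\,\lambda_u/u$.

Split the first sum into blocks starting at $u\equiv s$. There are three cases.

- If $u<t$, the vector is $g_u-g_t$ throughout the block. It is good at $u$, so the block is at least $-C\min\{d,\kappa_u\}\lambda_u/u$.
- If $u\ge t$ and $s\equiv t$, the block vanishes.
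- If $u>t$ and $s\not\equiv t$, let $k\in\{1,2\}$ satisfy $u+k\equiv t$. The block equals
$$\sum_{j=0}^2\lambda_{u+j}\langle g_u-g_{u+k-3},Q_{u+j}\rangle+\sum_{j=k}^2\lambda_{u+j}\langle g_{u+k-3}-g_{u+k},Q_{u+j}\rangle .$$
By (8), the first part is at least $-o(\kappa_u\lambda_{u+2}/u)$. Apply (8) at $u+k$ to the second part, padded with zero weights. It is $\gtrsim\kappa_u\lambda_{u+2}/u$. So the block is $\gtrsim\kappa_u^2/u$, and all such blocks together contribute $\gtrsim\kappa_{\max(s,t)}^2$.

All negative contributions come from indices $u$ between $s$ and $t$. Over that range, (2) gives
$$|\kappa_s-\kappa_t|\lesssim\sum\lambda_u/u\lesssim|\log(z_s/z_t)| .$$
If $z_s\ge z_t/2$, the right side is $\lesssim\delta$, so the negative contributions total $O(d\delta)$. If $z_s<z_t/2$, then $s<t$ and $\delta\ge\frac12$, so they total $O(\sum_u\kappa_u/u)=O(\delta^2)$. In both cases $|\kappa_s-\kappa_t|\lesssim\delta$. Young's inequality now gives
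$$B^V\ge cd^2-C\delta^2 .$$
Add (7) and use $H_t\to\infty$. ∎

### B.5 Building the function

We use the following form of smooth convex interpolation [THG17, AM17].

**Lemma B.3.** *Let $(x_i,G_i,f_i)$ be any family with bounded $G_i$ such that, for all $i,j$,*
$$f_i-f_j-\langle G_j,x_i-x_j\rangle\ge|G_i-G_j|^2/(2L).$$
*Then some Lipschitz convex function with $L$-Lipschitz gradient has value $f_i$ and gradient $G_i$ at every $x_i$.*

*Proof.* Let $h(x)=\sup_j\{f_j+\langle G_j,x-x_j\rangle+|G_j|^2/(2L)\}$. By hypothesis, at $x_i-G_i/L$ the supremum is attained by $j=i$ and equals $f_i-|G_i|^2/(2L)$. So $h$ is finite and Lipschitz, and has subgradient $G_i$ at that point. The Moreau envelope $\min_{x'}\{h(x')+\frac L2|x-x'|^2\}$ has the required properties. ∎

We also use a smoothed maximum. Define $r\vee_1r'=\max\{r,r'\}$ if $|r-r'|\ge1$, and $r\vee_1r'=\frac{r+r'}2+\frac{1+(r-r')^2}4$ otherwise. This function is convex, is nondecreasing in each argument, and dominates the maximum. It preserves the class of Lipschitz convex functions with Lipschitz gradient.

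**Prescribing the Hessians.** Let $h_t=\varepsilon\kappa_t/\lambda_t$, where $\varepsilon\in(0,1]$ will be chosen in B.6. These numbers are bounded. Take $t_0$ large, independently of $\varepsilon$. Consider the triple $(0,0,0)$ together with the triples
$$\big(x_t+y,\ \ G_t+h_ty,\ \ f_t+\langle G_t,y\rangle+\tfrac12h_t|y|^2\big),\qquad t\ge t_0,\quad|y|\le t^{-5}.\tag{9}$$
We check that they satisfy Lemma B.3 for some $L$.

- For two triples with the same $t$, the inequality holds once $L\ge h_t$.
- For $s\ne t$, put $k=\min(s,t)$. By (2), $\delta^2\gtrsim k^{-3}$ and $|x_s-x_t|\lesssim|z_s-z_t|\lesssim t(1+\delta^2)$. The perturbations therefore change the left side of Lemma B.2 by $O(k^{-4}(1+\delta^2))=o(\delta^2)$. They change the gradient difference by $O(k^{-5})=o(\delta)$. The term $\delta^2$ in Lemma B.2 absorbs both changes.
- For pairs involving the origin, note that $f_t\to\infty$ and
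$$\langle G_t,x_t\rangle-f_t\ge\tfrac\mu2H_t-F(z_t)-o(1)\to\infty .$$
The perturbations change these quantities by $o(1)$, and all gradients are bounded.

Let $f^{\rm I}$ be the resulting function. It attains its minimum $0$ at the origin.

**Making the averages diverge.** For $r\ge z_{t_0}$ and a small $c_0>0$, define the linear functions
$$\ell_r(x)=c_0F(r)\,\frac{\langle x,e_\perp\rangle-X'(r)\langle x,e_\parallel\rangle}{X(r)-rX'(r)} .$$
Their slopes are uniformly bounded. Fix $t\ge t_0$.

If $r\le z_t$, concavity of $X$ gives $\ell_r(x_t)\le c_0F(r)\le c_0F(z_t)$. If $r\ge z_t$, put $D=\log(r/z_t)$. Then
$$\ell_r(x_t)=c_0F(r)\,\frac{z_t}r\Big[1+2(\log r)^{3/2}\big((\log z_t)^{-1/2}-(\log r)^{-1/2}\big)\Big].\tag{10}$$
The bracket lies between $1$ and $(1+D)^3$, so $\ell_r(x_t)\le c_0F(z_t)e^{-(1-a^*)D}(1+D)^3$. For small $c_0$, the function $\ell=\sup_r\ell_r$ therefore satisfies $\ell(x_t)\le F(z_t)/2$.

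Let $\hat\ell$ be a Moreau envelope of $\ell$, so that $\ell-C\le\hat\ell\le\ell$. Set
$$f^{\rm II}=f^{\rm I}\vee_1(\hat\ell-1).$$
This function still interpolates (9), and still has minimum $0$ at the origin.

The sequence $z_t$ is concave with $z_0=0$, so the average of $z_0,\dots,z_T$ is at least $z_T/2$. Averaging (10) with $r=z_T$ gives
$$f^{\rm II}(\bar x_T)\gtrsim F(z_T)\qquad\text{for large }T.\tag{11}$$

**The first $t_0$ iterations.** It remains to supply the gradients $G_t$ for $t<t_0$. This is the role of the scalar $b$. Put $b_t=\varphi(1)S_t$ for $t\le t_0$, and $\tau=\frac14\min_{t<t_0}(b_{t+1}-b_t)$. Start from $f^{(t_0)}(x,b)=f^{\rm II}(x)$. For $t=t_0-1,\dots,0$, define
$$f^{(t)}(x,b)=f^{(t+1)}(x,b)\vee_1\big(\langle G_t,x\rangle+K_t(b_t+2\tau-b)\big).$$
We have $\sup_s\langle G_t,x_s\rangle<\infty$, because $\langle G_t,e_\parallel\rangle<0$ and $x_s/z_s\to e_\parallel$. So we can choose $K_t>0$ large enough for both of the following to hold.

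- The second argument exceeds the first by more than $1$ whenever $|x-x_t|\le1$ and $|b-b_t|\le\tau$.
- The second argument is below $-1$ whenever $b\ge b_{t+1}-\tau$ and $x$ is within distance $1$ of some $x_s$.

Let $f=f^{(0)}$. Then $f\ge f^{\rm II}\ge0$, and $f(0,b)=0$ for large $b$. Thus $f$ is a Lipschitz member of $\mathcal F$ with $\inf f=0$.

For $t<t_0$, its gradient is constantly $(G_t,-K_t)$ near $(x_t,b_t)$. For $t\ge t_0$, $|y|\le t^{-5}$ and $b\ge b_{t_0}-\tau$,
$$\nabla f(x_t+y,b)=(G_t+h_ty,\ 0).\tag{12}$$

### B.6 Proofs of Counterexamples 3.2 and 3.3

Run Muon on $f$ from a point near $(x_0,b_0)$, and write its first component as $x_t+y_t$. Up to time $t_0$ the gradients are locally constant. The run is therefore a translate of $(x_t,b_t)$, and $y_{t_0}=y_0$. The partial derivative of $f$ in $b$ is never positive, so the scalar never decreases. Hence (12) applies as long as $|y_t|\le t^{-5}$.

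Let $q=(1-\varepsilon/2)^{1/3}$ and $E_t=2|y_0|q^{t-t_0}$. Once $\varepsilon$ is fixed, all sufficiently small $y_0$ satisfy $E_t\le\min\{t^{-5},\lambda_t\}$ for every $t\ge t_0$. We prove by induction that, for small $\varepsilon$,
$$|y_t|\le E_t\qquad(t\ge t_0).\tag{13}$$
The constants below do not depend on $\varepsilon$.

Suppose (13) holds up to time $t$. By (12), the momentum differs from $N_t$ by $(\varepsilon\kappa_t/\lambda_t)\tilde y_t$, where
$$\tilde y_t=\sum_{j=0}^{t-t_0}\theta_{t,j}\,y_{t-j},\qquad\theta_{t,j}=\pi_j\,\frac{\lambda_t\kappa_{t-j}}{\lambda_{t-j}\kappa_t}.$$
We have $\theta_{t,0}=1$. Since $\lambda_t$ is nonincreasing and $\kappa_{t-1}/\kappa_t\to1$, we also have $0\le\theta_{t,j}\le(\frac{1+\beta}2)^j$ for large $t_0$. Thus $\theta_t:=\sum_j\theta_{t,j}\in[1,\Theta]$, and $|\tilde y_t|\lesssim E_t$ when $\varepsilon$ is small.

Put $J_t=D\Phi(R^tY_t)$. Scale invariance of $\Phi$, Taylor's formula and $E_t\le\lambda_t$ give
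$$y_{t+1}=y_t-\varepsilon J_t\tilde y_t+O(\varepsilon^2E_t).$$
In particular, $|y_{t+1}-y_t|\lesssim\varepsilon E_t$. This proves (13) at times $t_0+1$ and $t_0+2$. It also gives $|y_{t-j}-y_t|\lesssim\varepsilon jq^{-j}E_t$, and hence $\tilde y_t=\theta_ty_t+O(\varepsilon E_t)$.

If (13) holds up to time $t+2$, we therefore have
$$y_{t+3}=\Big(I-\varepsilon\sum_{u=t}^{t+2}\theta_uJ_u\Big)y_t+O(\varepsilon^2E_t).$$
By property 2 of Lemma B.1 and $Y_t\to Y_\infty$, the symmetric part of the sum is at least $I$. So
$$|y_{t+3}|\le(1-\varepsilon+C\varepsilon^2)E_t\le E_{t+3},$$
which completes the induction.

On this open set of initializations, the loss at time $t$ is $F(z_t)+o(1)$. Since $f\ge f^{\rm II}$ and $f^{\rm II}$ is Lipschitz, (11) and (13) give the bound at the averaged iterate. ∎

### B.7 Proof of Counterexample 3.4

We repeat the construction with a smaller momentum scale. Take
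$$\kappa_t=(t+8)^{-a},\qquad\kappa_t'=(1-\beta_t)\kappa_t,\qquad F(z)=(\log z)^{1/4}.$$
Apply Lemma B.1 with $\Theta=1$ and $\Lambda=I-R^{-1}$, for which $\vartheta=\pi/6$. Put $\mu=|\eta_\infty|$, and replace $\kappa_t$ by $\kappa'_t$ in (3) and (4). Condition (3) still holds, because $\kappa_t'z_t\asymp t^{1-2a-a'}$. As before, $\gamma_t/\kappa_t'$ is tame, now with limit $\eta_\infty$.

Define $\eta_t$ by $\kappa'_t\eta_t=\beta_t\kappa'_{t-1}\eta_{t-1}+(1-\beta_t)\gamma_t$, recalling that $\beta_0=0$. We check that $\eta_t$ is tame. Let
$$\epsilon_t=1-\beta_t\kappa'_{t-1}/\kappa'_t\sim t^{-a'} .$$
The ratio $(1-\beta_t)/\epsilon_t$ tends to $1$ and has increments $O(t^{a'-2})$. So for large $t$,
$$\eta_t=(1-\epsilon_t)\eta_{t-1}+\epsilon_tZ_t,$$
where $Z_t$ is tame with limit $\eta_\infty$. Hence
$$|\eta_t-Z_t|\le(1-\epsilon_t)|\eta_{t-1}-Z_{t-1}|+o(1/t).$$
Comparison with arbitrarily small multiples of $t^{a'-1}$ gives $|\eta_t-Z_t|=o(t^{a'-1})$. Therefore $\eta_t\to\eta_\infty$, and $\eta_t-\eta_{t-1}=\epsilon_t(Z_t-\eta_{t-1})=o(1/t)$.

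Define $Y_t$ as in B.3, and set
$$N_t=M_t=\kappa'_tR^tY_t,\qquad G_t=\frac{M_t-\beta_tM_{t-1}}{1-\beta_t}.$$
Then $\Pi_UG_t=\gamma_t$, and
$$\kappa_t^{-1}R^{-t}G_t=Y_t-(1-\epsilon_t)R^{-1}Y_{t-1}$$
is tame, with $V$-component tending to $\Gamma$. Sections B.4 and B.5 now apply, with $\kappa_t'$ in place of $\kappa_t$ in the formula for $B^U$. Started exactly at $(x_0,b_0)$, the method follows $x_t$, and its loss is $F(z_t)+o(1)\to\infty$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

Let $W^\star$ be a minimizer and $\Delta_t=f(W_t)-f(W^\star)$. The function $\varphi$ is continuous and positive on $(0,1]$, and $\sigma_1(N)\ge\|N\|/\sqrt{\min\{m,n\}}$. Hence
$$\|\Phi(N)\|\le C,\qquad\langle N,\Phi(N)\rangle\ge c\|N\| .$$
Let $\hat N_t=N_t/\sum_{j\le t}\pi_j$ and $\tilde\lambda_t=\sum_{j\le t}\beta^j\lambda_{t-j}$. Smoothness gives
$$\|\hat N_t-G_t\|\lesssim\sum_{j\le t}\pi_j\|W_t-W_{t-j}\|\lesssim\tilde\lambda_t .$$
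Since $\Phi(\hat N_t)=\Phi(N_t)$, we get $\langle G_t,\Phi(N_t)\rangle\ge c\|G_t\|-C\tilde\lambda_t$. The descent lemma then yields
$$\Delta_{t+1}\le\Delta_t-\lambda_t\big(c\|G_t\|-C\tilde\lambda_t\big).\tag{14}$$
If $\lambda_t=O(t^{-a})$, then $\tilde\lambda_t=O(t^{-a})$. Summing (14) proves the growth bound for $a<\frac12$.

In both convergence cases, (14) gives $\Delta_{t+1}\le\Delta_t+o(1)$. It therefore suffices to find, for each $\epsilon>0$, a positive nonsummable sequence $\tau_t$ such that for large $t$,
$$\Delta_t\ge\epsilon\quad\Longrightarrow\quad\Delta_{t+1}\le\Delta_t-\tau_t.\tag{15}$$
Indeed, $\Delta_t$ then falls below $\epsilon$ infinitely often, and afterwards exceeds $\epsilon$ by at most $o(1)$.

**Case 1.** Put $r_t=1+S_t$. Then $r_t\to\infty$ and $\sum_t\lambda_t/r_t=\infty$. Also $\|W_t-W^\star\|\lesssim r_t$, and the hypothesis gives $r_t\tilde\lambda_t\lesssim1$. So (14) becomes
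$$\Delta_{t+1}\le\Delta_t-\frac{\lambda_t}{r_t}\big(c\,r_t\|G_t\|-C\big).\tag{16}$$
Convexity gives $\Delta_t\lesssim r_t\|G_t\|$. Hence $\Delta_t$ decreases whenever it exceeds a fixed constant, and so it is bounded.

We claim that $r_t\|G_t\|\to\infty$ along the indices with $\Delta_t\ge\epsilon$. Otherwise there is a subsequence along which
$$\Delta_t\ge\epsilon,\qquad r_t\|G_t\|\le K,\qquad(W_t-W^\star)/r_t\to D .$$
For any $W$, convexity gives
$$f\big((1-r_t^{-1})W+r_t^{-1}W_t\big)\le(1-r_t^{-1})f(W)+r_t^{-1}f(W_t).$$
Since $f(W_t)$ is bounded, the limit is $f(W+D)\le f(W)$. Thus $\langle\nabla f(W),D\rangle\le0$ for every $W$, and in particular for each $W_t$. Along the subsequence,
$$\epsilon\le\langle G_t,W_t-W^\star\rangle\le\Big\langle r_tG_t,\ \frac{W_t-W^\star}{r_t}-D\Big\rangle\longrightarrow0,$$
a contradiction. The claim and (16) give (15) with $\tau_t=\lambda_t/r_t$.

**Case 2.** A convex function whose set of minimizers is nonempty and bounded has bounded sublevel sets. Suppose $\{f\le\inf f+\epsilon\}$ lies within distance $D_\epsilon$ of $W^\star$. If $\Delta_t\ge\epsilon$, convexity gives
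$$\|G_t\|\ge\frac{\Delta_t}{\|W_t-W^\star\|}\ge\frac{\epsilon}{D_\epsilon} .$$
Since $\tilde\lambda_t\to0$, (14) gives (15) with $\tau_t$ a constant multiple of $\lambda_t$. ∎

### C.2 Proof of Corollary 4.2

Theorem 4.1 covers $\frac12\le a\le1$, and Counterexample 3.2 covers $0\le a<\frac12$. For $a>1$, the total length of the trajectory is bounded independently of the initialization. Muon therefore fails on $f(W)=\|W\|^2$ from any sufficiently distant starting point. ∎
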